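\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\R}{\mathbb{R}}
\begin{document}

\begin{center}
{\large\bf THE STRONGEST REVIVAL ALLOWED BY A RANDOM POTENTIAL}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip 3mm

\begin{abstract}
Let $H=H_0+V$, where $H_0$ is a deterministic $N\times N$ Hermitian matrix and
$V$ belongs to the Gaussian unitary ensemble. We ask how large the averaged
evolution operator can be at time $t$, if $H_0$ may be chosen without any
restriction and may depend on $t$. We prove that its norm is always less than
$(1-e^{-t^2/N})/(t^2/N)$. For large $N$ and $t=o(N)$ this bound is
asymptotically attained if and only if $t=o(N/\sqrt{\log\log N})$. At times
$t=\tau N$, with $\tau\le 2$ fixed, the supremum of the trace is of order
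$N^{-1/(2n+1)}$, where the integer $n$ jumps at an infinite sequence of
thresholds $\tau=2,\ \sqrt3,\ 1.619\ldots$. These thresholds are given exactly
by the ground state Bethe roots of the Heisenberg antiferromagnetic chains of
even length.
\end{abstract}

\section{Introduction}

We begin with the case in which there is no deterministic part. Let $V$ be an
$N\times N$ Hermitian matrix with probability density proportional to
$\exp(-\frac N2\Tr V^2)$. The trace of the averaged evolution operator is a
Laguerre function,
\begin{equation}
\langle \Tr e^{itV}\rangle=e^{-t^2/2N}L^{(1)}_{N-1}(t^2/N).
\end{equation}
For large $N$ it has two familiar features:

a) it oscillates with an amplitude which decreases at first like $Nt^{-3/2}$;

b) it has a weak revival, of height $N^{-1/3}$, at the Heisenberg time $t=2N$
of the centre of the band, after which it is exponentially small.

Br\'ezin and Hikami \cite{BH1}, following Kazakov \cite{Kazakov}, gave an exact
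formula for the same average for $H=H_0+V$, with an arbitrary Hermitian $H_0$.
They used it to show that $H_0$ is forgotten by the correlations of nearby
levels. The average itself does not forget $H_0$. For instance, without $V$ an
equally spaced spectrum returns periodically to its initial state. One may
therefore ask how much of a revival can survive the random potential, and which
spectrum resists best. We are thus led to the quantity
\begin{equation}
S_N(t)=\sup_{H_0}\,\bigl|\langle \Tr e^{it(H_0+V)}\rangle\bigr|,\qquad t>0 .
\end{equation}
The supremum is taken at fixed $N$ and $t$, over all Hermitian $H_0$, with no
bound on the norm. Its square is the largest possible disconnected part of the
spectral form factor.

Several particular cases have been studied. The form factor with a given source
was analysed in \cite{BH2}. Gorin, Prosen and Seligman \cite{GPS} compared
Poisson, Gaussian and equally spaced spectra, by linear response and by
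simulation, and found that the fidelity decays most slowly for the last.
St\"ockmann and Sch\"afer \cite{SS} computed the mean fidelity amplitude for a
Gaussian $H_0$, and found a revival at the Heisenberg time. Johansson
\cite{Johansson} solved the model with an infinite equally spaced source. For
general $H_0$, resolvent methods (see for example \cite{CEHK,CEH}) work on
energy scales larger than the level spacing, whereas it is the oscillations on
the scale of the spacing which will determine $S_N$. The estimate of
\cite{APSSS} is uniform in $H_0$, but it bounds the density of states and gives
no decay in $t$. We have not found the extremal problem in the literature.

The first result holds for finite $N$, and for the whole operator.

\begin{theorem}
For every $N\ge1$, every $t>0$ and every Hermitian $H_0$,
\begin{equation}\label{main1}
\bigl\|\langle e^{itH}\rangle\bigr\|<\frac{1-e^{-t^2/N}}{t^2/N}.
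\end{equation}
\end{theorem}

In particular the mean fidelity amplitude, that is the expectation of
$e^{-itH_0}\langle e^{itH}\rangle$ in any fixed state, obeys the same bound.
The right side of (\ref{main1}) is the first Fourier coefficient of the
normalized density of Johansson's model with spacing $2\pi/t$, as one reads from
eq.~(2.20) of \cite{Johansson}. No finite spectrum can therefore do as well as
the infinite picket fence.

To describe what a finite spectrum can do we need the equations
\begin{equation}\label{bethe}
2n\arctan\beta_j-\sum_{k=1}^n\arctan\frac{\beta_j-\beta_k}{2}
=\pi\Bigl(j-\frac{n+1}{2}\Bigr),\qquad j=1,\dots,n .
\end{equation}
They are the Bethe equations, with rapidities $\beta_j/2$, for the ground state
of the spin one-half Heisenberg antiferromagnet on a ring of $2n$ sites
\cite{YY,Kozlowski}. We shall check that they have exactly one real solution
with $\beta_1<\dots<\beta_n$. Put
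\begin{equation}\label{Mn}
M_n=n-\sum_{j=1}^n\beta_j^2,\qquad \tau_n=\frac{2}{\sqrt{M_n}} .
\end{equation}
Thus $M_1=1$, $M_2=4/3$, $M_3=(19-4\sqrt{13})/3$, and $\tau_1=2$,
$\tau_2=\sqrt3$, $\tau_3=1.619\ldots$. Below, $x_+=\max(x,0)$, and $\asymp$
means that the ratio lies, for large $N$, between two positive constants which
depend only on $\tau$.

\begin{theorem}
The thresholds $\tau_n$ decrease strictly, and $\tau_n\sim\pi/\sqrt{\log n}$.
When $N\to\infty$ there are three regimes.

a) If $t=t(N)>0$ and $t/N\to0$, then
\begin{equation}\label{main2}
S_N(t)=\frac{N^2}{t^2}\bigl(1-e^{-t^2/N}\bigr)
\left[\Bigl(1-\frac{t^2\log\log N}{\pi^2N^2}\Bigr)_+ +o(1)\right].
\end{equation}

b) If $\tau$ is fixed and $\tau_{n+1}<\tau\le\tau_n$, then
\begin{equation}\label{main3}
S_N(\tau N)\asymp N^{-1/(2n+1)} .
\end{equation}

c) If $\tau>2$ is fixed, then
\begin{equation}\label{main4}
S_N(\tau N)\asymp N^{-1/2}\exp\Bigl(-N\int_2^\tau\sqrt{s^2-4}\,ds\Bigr),
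\end{equation}
and this order is reached by $H_0=0$.
\end{theorem}

The source of the thresholds is an extremal property of Pastur's large $N$
density of states \cite{Pastur}. Biane \cite{Biane} showed that this density
never exceeds $1/\pi$. We find that it must be lower at a point where it is
very flat.

\begin{theorem}
Let $\rho$ be the density of the free convolution of a probability measure
$\mu$ on $\R$ with the semi-circle law of variance one. If $\rho(\lambda_0)>0$
and $\rho^{(k)}(\lambda_0)=0$ for $1\le k\le 2n-2$, then
$2\pi\rho(\lambda_0)\le\tau_n$. Equality holds for a measure $\mu$ with $n$
atoms, placed at the points $\tau_n\beta_j/2$.
\end{theorem}

Theorem 1 is proved in section 2, Theorem 3 in section 3, and Theorem 2 in
sections 4 and 5. The letters $c,C$ denote positive constants.

\section{The evolution operator as an oscillatory integral}

By unitary invariance we may take
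$H_0=\mathrm{diag}(\epsilon_1,\dots,\epsilon_N)$. We use the variables
\begin{equation}
\epsilon_j=\frac{t}{2N}\,b_j,\qquad \kappa=\frac{t^2}{2N},\qquad
M=\frac{2N}{\kappa}=\frac{4N^2}{t^2}.
\end{equation}
For distinct $b_j$, eq.~(2.11) of \cite{BH1} then reads
\begin{equation}\label{Z}
Z(b)\equiv\langle\Tr e^{itH}\rangle
=e^{-\kappa}\sum_j e^{i\kappa b_j}\prod_{k\ne j}\Bigl(1+\frac{2i}{b_j-b_k}\Bigr).
\end{equation}
At fixed $\kappa$ this defines a continuous function $Z$ for a list of any
length. If we add a level $b'$ and send it to infinity, $Z$ changes by
$e^{-\kappa+i\kappa b'}+o(1)$, and the phase of this term is at our disposal.
Hence, for any list of $N'\le N$ points,
\begin{equation}\label{spect}
S_N(t)\ge|Z(b_1,\dots,b_{N'})|+(N-N')e^{-\kappa}.
\end{equation}

As in \cite{BH1}, the sum (\ref{Z}) is a sum of residues:
\begin{equation}\label{W}
Z=-\frac1{4\pi}\oint W(z)\,dz,\qquad
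W(z)=e^{i\kappa z}\prod_k\frac{z-b_k+i}{z-b_k-i},
\end{equation}
with a contour around the points $b_k+i$. This holds also when some $b_k$
coincide. Let $p(x)=1/(1+x^2)$. We have
$\partial Z/\partial b_j=i\kappa\langle (e^{itH})_{jj}\rangle$ and
$\partial W/\partial b_j=2i\,p(z-b_j)W$. After the differentiation the contour
may be opened onto the real axis, and we obtain
\begin{equation}\label{diag}
\langle (e^{itH})_{jj}\rangle=-\frac1{2\pi\kappa}\int_\R p(x-b_j)W(x)\,dx .
\end{equation}
The matrix $\langle e^{itH}\rangle$ commutes with all diagonal unitary
matrices. It is therefore diagonal, and its norm is the largest modulus of the
numbers (\ref{diag}).

Theorem 1 now follows by a classical device from the theory of bounded analytic
functions (\cite{Garnett}, chapter IV). Write $W=\Theta/B$, where
$\Theta=e^{i\kappa z}$. The rational function $B$ is bounded in the upper half
plane, has modulus one on $\R$, and vanishes at $\zeta=b_j+i$. The measure
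$dP=\pi^{-1}p(x-b_j)dx$ is the Poisson measure of $\zeta$, so that
$\int B\,dP=\int B\Theta\,dP=0$. With $a=\Theta(\zeta)$, $|a|=e^{-\kappa}$, it
follows that
\begin{equation}\label{pick}
\Bigl|\int \overline W dP\Bigr|
=\Bigl|\int B\,\overline\Theta\,(1-\bar a\Theta)^2dP\Bigr|
\le\int|1-\bar a\Theta|^2dP=1-e^{-2\kappa}.
\end{equation}
Equality would require $B$ to be a constant multiple of
$(\Theta-a)/(1-\bar a\Theta)$. The zeros of this function form the infinite
lattice $\zeta+2\pi\mathbb Z/\kappa$, so it is not rational. Together with
(\ref{diag}), this proves (\ref{main1}).

For a finite real measure $\nu$ we define
\begin{equation}
h_\nu(x)=\int p(x-b)\,\nu(db),\qquad E_\nu=1-h_\nu .
\end{equation}
Take $\nu=\frac2\kappa\sum_k\delta_{b_k}$, which has mass $M$ when there are
$N$ levels. On the real axis $W=e^{i\varphi}$ with $\varphi$ real, and the sum
of (\ref{diag}) over $j$ gives
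\begin{equation}\label{osc}
Z=-\frac1{4\pi}\int_\R h_\nu(x)e^{i\varphi(x)}dx,\qquad \varphi'=\kappa E_\nu .
\end{equation}
A revival thus requires a region in which $h_\nu$ is very close to one.

We collect some elementary facts, dropping the index $\nu$. For any positive
$\nu$ of mass at most $M$, and $|y|<1$,
\begin{equation}\label{elem}
\begin{gathered}
h\le M,\qquad \int h=\pi\nu(\R),\qquad |h'|\le h,\\
|h^{(k)}|\le C_kh,\qquad |h(x+iy)|\le\frac{h(x)}{1-y^2}.
\end{gathered}
\end{equation}
If $h\ge1/2$ at one point of a unit interval, then $h\ge1/(2e)$ on the whole
interval. Therefore
\begin{equation}\label{cover}
\{h\ge1/2\}\ \mbox{meets at most $2e\pi M$ of the intervals $[k,k+1]$, }
k\in\mathbb Z .
\end{equation}
Finally let $\chi$ be smooth, with $0\le\chi\le1$, equal to one on $[-1,1]$ and
supported in $[-2,2]$. For $0<\delta\le1/4$,
\begin{equation}\label{cut}
Z=-\frac1{4\pi}\int h\,\chi(E/\delta)\,e^{i\varphi}dx
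+O\Bigl(\frac{M}{\kappa\delta^2}\Bigr).
\end{equation}
Indeed the derivative of $h[1-\chi(E/\delta)]/E$ is at most
$C\delta^{-2}|h'|$, and one integrates by parts, using
$e^{i\varphi}=(e^{i\varphi})'/(i\kappa E)$.

\section{Flat densities and the Heisenberg chain}

We look for the smallest mass of a positive measure for which $E_\nu$ vanishes
to a given order. Let us first construct the candidate.

Equations (\ref{bethe}) are the fixed point equations of the map
\begin{equation}
\beta_j\mapsto\tan\Bigl\{\frac1{2n}\Bigl[\pi\Bigl(j-\frac{n+1}2\Bigr)
+\sum_k\arctan\frac{\beta_j-\beta_k}2\Bigr]\Bigr\}.
\end{equation}
The argument of the tangent is at most $\pi(n-1)/2n$ in modulus. The map
therefore sends the compact convex set
$-\cot\frac\pi{2n}\le\beta_1\le\dots\le\beta_n\le\cot\frac\pi{2n}$ into itself,
and its values are strictly increasing sequences. Brouwer's theorem gives an
increasing solution; this kind of existence argument goes back to Griffiths
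\cite{Griffiths}. For such a solution we put
\begin{equation}
w_j=-\frac{(\beta_j+i)^{2n}}
{\prod_{k\ne j}(\beta_j-\beta_k)(\beta_j-\beta_k+2i)} .
\end{equation}
For $y>0$ the phase of $x+iy$ is $i\,e^{-i\arctan(x/y)}$. By (\ref{bethe}) the
phase of $w_j$ is then
\[
-(-1)^n(-1)^{n-j}\,i^{1-n}\,e^{-i\pi(j-(n+1)/2)}=1 ,
\]
so that $w_j>0$. Let $\nu_n=\sum_j w_j\delta_{\beta_j}$, and write $h_n,E_n$
for the corresponding functions. A comparison of the residues at
$\beta_j\pm i$, and of the values at infinity, gives
\begin{equation}\label{En}
E_n(x)=1-\sum_{j=1}^n\frac{w_j}{(x-\beta_j)^2+1}
=\frac{x^{2n}}{\prod_{j=1}^n[(x-\beta_j)^2+1]} .
\end{equation}
This identity is a version of the Wronskian form of the Bethe equations
\cite{PS}. Expanding it at infinity we find $\sum\beta_j=0$ and
$\sum w_j=n-\sum\beta_j^2$. Thus $\nu_n$ has mass $M_n$.

The optimality of $\nu_n$ resembles the Chebyshev--Markov inequalities
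\cite{KN}. However the kernel $p(x-b)$ is not totally positive, and the usual
counting of zeros is not available. We replace it by the following lemma, whose
proof counts the squares of a Pick form, in the spirit of \cite{KL}.

\begin{lemma}
Let $\sigma$ be a finite real measure whose positive part is carried by at most
$n$ points. If $E_\sigma\ge0$ on $\R$, then $E_\sigma$ has at most $2n$ real
zeros, counted with multiplicity.
\end{lemma}

{\it Proof.} The function $E=E_\sigma$ is real analytic, non-negative, and
tends to one at infinity. It has finitely many zeros $x_r$, of even orders
$2m_r$. Let $\mathcal L$ be the complex space of functionals
\[
\ell(f)=\sum_r\sum_{k<m_r}c_{rk}f^{(k)}(x_r).
\]
We must show that $\dim\mathcal L\le n$. We write $\ell\otimes\bar\ell$ for the
action of $\ell$ in a variable $x$ and of the conjugate functional in a
variable $y$. Define
\[
g(x)=\int (x-b)\,p(x-b)\,\sigma(db),\qquad Y(x,y)=\frac{g(x)-g(y)}{x-y}.
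\]

We first show that $(\ell\otimes\bar\ell)Y\ge0$ for all $\ell\in\mathcal L$.
The function $\Psi(z)=i+\int(z+i-b)^{-1}\sigma(db)$ is bounded and analytic in
the closed upper half plane, and it equals $g+iE$ in the strip
$|\mathrm{Im}\,z|<1$. Its imaginary part is non-negative on $\R$, and hence in
the half plane. Its Pick kernel
$[\Psi(z)-\overline{\Psi(z')}]/(z-\bar z')$ is therefore positive
semi-definite. At $z=x+i\varepsilon$, $z'=y+i\varepsilon$ this kernel is
\[
Y(x+i\varepsilon,y-i\varepsilon)
+i\,\frac{E(x+i\varepsilon)+E(y-i\varepsilon)}{x-y+2i\varepsilon}.
\]
Apply $\partial_x^j\partial_y^k$ to the second term, at $x=x_r$, $y=x_s$, with
$j<m_r$ and $k<m_s$. For $r=s$ the result is
$O(\varepsilon^{2m_r-1-j-k})=O(\varepsilon)$. For $r\ne s$ it is also
$O(\varepsilon)$, since the denominator stays away from zero. Letting
$\varepsilon\to0$ proves the claim.

Next we use the algebraic identity
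\[
[4+(u-v)^2]\,p(u)p(v)=p(u)+p(v)+2\,\frac{up(u)-vp(v)}{u-v}.
\]
With $u=x-b$, $v=y-b$ it gives
\[
\int p(x-b)p(y-b)\,\sigma(db)=\frac{2+2Y(x,y)-E(x)-E(y)}{4+(x-y)^2}.
\]
Apply $\ell\otimes\bar\ell$, which annihilates the terms containing $E$. Put
$\psi(b)=\ell(p(\cdot-b))$ and $\ell_\xi(f)=\ell(e^{i\xi\cdot}f)$, and note
that $\ell_\xi\in\mathcal L$. Since
$4/(4+u^2)=\int e^{-2|\xi|+i\xi u}d\xi$, we obtain
\begin{equation}\label{pos}
\int|\psi|^2d\sigma=\frac12\int e^{-2|\xi|}
\Bigl[\,|\ell(e^{i\xi\cdot})|^2+(\ell_\xi\otimes\bar\ell_\xi)Y\Bigr]d\xi>0
\qquad(\ell\ne0).
\end{equation}
If $\dim\mathcal L>n$, we can choose $\ell\ne0$ such that $\psi$ vanishes at
the points which carry the positive part of $\sigma$. The left side of
(\ref{pos}) is then at most zero, a contradiction. $\Box$

\begin{lemma}
Let $\nu$ be a finite positive measure. If $E_\nu(x)=O(x^{2n})$ at the origin,
then $h_\nu\ge h_n$ on all of $\R$. If only $E_\nu(x)=O(x^{2n-1})$, one still
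has $\nu(\R)\ge M_n$.
\end{lemma}

{\it Proof.} In the first case the function $q=(h_n-h_\nu)/E_n$ is real
analytic on $\R$, by (\ref{En}), and tends to zero at infinity. Suppose that it
takes a positive value, and let $\theta>0$ be its maximum. The measure
$\sigma=\nu_n+(\nu_n-\nu)/\theta$ has its positive part carried by the $n$
points $\beta_j$, and
\[
E_\sigma=E_n\,(1-q/\theta)\ge0 .
\]
The first factor has a zero of order $2n$, and the second has a zero of order
at least two. This contradicts Lemma 1. Hence $h_\nu\ge h_n$, and integration
gives $\nu(\R)\ge M_n$. In the second case we replace $\nu$ by the average of
$\nu$ and its mirror image. The mass is unchanged, and $E$ becomes even, so
that it is $O(x^{2n})$. $\Box$

Two increasing solutions of (\ref{bethe}) give functions $h_n$ each of which
dominates the other. By (\ref{En}) the solutions coincide. Similarly
$h_{n+1}\ge h_n$, and these functions differ, so that $M_{n+1}>M_n$.

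We can now prove Theorem 3. We recall from \cite{Biane} that the part of the
density where $\rho>0$ has the parametrization $\pi\rho(\lambda(u))=v(u)$. Here
$\lambda(u)$ is analytic with $\lambda'>0$, and $v(u)>0$ is the solution of
\begin{equation}
F(u,v)\equiv\int\frac{\mu(d\epsilon)}{(u-\epsilon)^2+v^2}=1 .
\end{equation}
Let $(u_0,v_0)$ correspond to $\lambda_0$. Since $\partial_vF<0$, the flatness
hypothesis is equivalent to $F(u,v_0)=1+O((u-u_0)^{2n-1})$. But
$F(u_0+v_0x,v_0)=h_\nu(x)$, where $\nu$ is the image of $\mu/v_0^2$ under
$\epsilon\mapsto(\epsilon-u_0)/v_0$. Lemma 2 gives $v_0^{-2}\ge M_n$, that is
$2\pi\rho(\lambda_0)\le\tau_n$. The choice $\nu=\nu_n$, $u_0=0$,
$v_0=\tau_n/2$ gives equality.

\section{Times of the order of the Heisenberg time}

In this section $t=\tau N$, so that $\kappa=\tau^2N/2$, and $M=4/\tau^2$ is
fixed. Constants may depend on $\tau$. In case b) of Theorem 2 we have
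$M_n\le M<M_{n+1}$.

We start with the upper bound in (\ref{main3}). There is a constant $c>0$ such
that, for all positive measures $\nu$ of mass at most $M$ and all $x$,
\begin{equation}\label{nondeg}
\max_{0\le k\le 2n}|E_\nu^{(k)}(x)|\ge c .
\end{equation}
Otherwise, after translations, we would have a sequence of measures for which
these derivatives tend to zero at $x=0$. Since $p$ and its derivatives vanish
at infinity, a vague limit $\nu$ of a subsequence would satisfy
$E_\nu=O(x^{2n+1})$ and $\nu(\R)\le M<M_{n+1}$. This is excluded by Lemma 2.

Now use (\ref{cut}) with $\delta=1/4$. By (\ref{cover}), (\ref{elem}) and
(\ref{nondeg}), the support of the integrand is covered by a bounded number of
non-overlapping intervals of bounded length, on each of which
$|E^{(k)}|\ge c/2$ for some $k\le2n$. The amplitude, its derivative and $E'$
are uniformly bounded. If $k=0$, an integration by parts bounds the
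contribution of the interval by $C/\kappa$. If $k\ge1$ we apply van der
Corput's lemma (\cite{Stein}, chapter VIII): when $|\varphi^{(m)}|\ge\Lambda$
on an interval, with $m\ge2$, the integral of $ae^{i\varphi}$ over it is at
most $C_m\Lambda^{-1/m}(\sup|a|+\int|a'|)$. With $m=k+1$ the contribution is
$O(\kappa^{-1/(k+1)})$. Thus $|Z|\le CN^{-1/(2n+1)}$, uniformly in $H_0$.

For the lower bound we place $\lfloor\kappa w_j/2\rfloor$ levels $b_k$ at each
point $\beta_j$. This uses at most $\kappa M_n/2\le N$ levels. Let
$r_j\in[0,1)$ be the fractional part of $\kappa w_j/2$, and
$\phi(x)=\int_0^xE_n$. For this list $h=h_n+O(1/\kappa)$, and
\[
\varphi(x)=\kappa\phi(x)+2\sum_jr_j\arctan(x-\beta_j)+\mathrm{const}.
\]
So the integrand of (\ref{osc}) is $a_N(x)e^{i\kappa\phi(x)}$, where
$|a_N(0)|\to1$, and where $a_N$ and each of its derivatives is $O(p(x))$,
uniformly in $N$. By (\ref{En}), $\phi'$ is bounded below outside any
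neighbourhood of the origin, and there the contribution is $O(1/\kappa)$. Near
the origin $\phi=s^{2n+1}$ in an analytic coordinate $s$. For odd $m\ge3$,
\[
\int_\R e^{is^m}ds=2\,\Gamma(1+1/m)\cos\frac\pi{2m}\ne0 .
\]
The method of stationary phase therefore gives
$|Z|\sim c\,\kappa^{-1/(2n+1)}$ with $c>0$. With (\ref{spect}) this proves
(\ref{main3}).

In case c) we have $M<1$. We move the integral of $hW$ in (\ref{osc}) to the
line $\mathrm{Im}\,z=y=\sqrt{1-M}$. On this line
\[
|W(x+iy)|=e^{-\kappa y}\prod_km(x-b_k)\le
\frac{e^{-\kappa y}}N\sum_km(x-b_k)^N,\qquad
m(s)^2=\frac{s^2+(1+y)^2}{s^2+(1-y)^2},
\]
by the inequality of the arithmetic and geometric means. Moreover
$m(s)\le m(0)e^{-c\min(s^2,1)}$. By (\ref{elem}), $h(x+iy)$ is bounded and has
a bounded $L^1$ norm. Hence
\begin{equation}\label{tail}
|Z|\le CN^{-1/2}e^{-\kappa y}\Bigl(\frac{1+y}{1-y}\Bigr)^N .
\end{equation}
Since $\frac{\tau^2}2y-\log\frac{1+y}{1-y}=\int_2^\tau\sqrt{s^2-4}\,ds$, this
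is the upper bound in (\ref{main4}). For $H_0=0$, the point $z=iy$ is the only
maximum of $|W|$ on the line. It is a saddle point, with
$(\log W)''=-4Ny/M^2$, and $h(iy)=1$. The saddle point method shows that the
order (\ref{tail}) is attained.

\section{Shorter times and the iterated logarithm}

We now let $t/N\to0$, that is $M\to\infty$. Put
\[
\gamma_N=\frac{4\log\log N}{\pi^2M}.
\]
The statement (\ref{main2}) is that
\begin{equation}\label{goal}
S_N=\frac M4\,(1-e^{-2\kappa})\,[(1-\gamma_N)_++o(1)] .
\end{equation}
By passing to subsequences we may assume that $\kappa$ has a limit in
$[0,\infty]$, and that $\gamma_N\to\gamma\in[0,\infty]$. Note that if
$\gamma>0$, then $M=O(\log\log N)$ and $\kappa=N^{1-o(1)}$.

\medskip
{\it The upper bound.} For $\gamma=0$ it follows from Theorem 1. Let
$\gamma>0$, take $\delta=N^{-1/4}$, and let $A$ be the compact set of real $x$
with $|E(x)|\le2\delta$. By (\ref{cut}),
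\begin{equation}\label{ZA}
4\pi|Z|\le(1+2\delta)|A|+o(1).
\end{equation}
If $|A|\le2$ there is nothing to prove, so assume $|A|>2$. We shall show that
analyticity forces $h$ to remain close to one well beyond both ends of $A$,
which costs part of the available mass.

Fix $\eta\in(0,1)$; constants may depend on it. In the strip
$|\mathrm{Im}\,z|\le\eta$ we have $|E|\le K=1+M/(1-\eta^2)$. The Green
potential of $A$ in this strip is
\[
U(z)=\int_A\log\Bigl|\coth\frac{\pi(z-s)}{4\eta}\Bigr|\,ds .
\]
It is continuous, harmonic outside $A$, and zero on the boundary. It satisfies
$0\le U\le\pi\eta\le\pi$. The function
$\log|E|+\pi^{-1}U\log(1/2\delta)$ is subharmonic outside $A$ and bounded
above. It is at most $\log K$ on the boundary and on $A$. By the maximum
principle,
\begin{equation}\label{twoconst}
\log|E|\le\log K-\pi^{-1}U\log(1/2\delta)
\end{equation}
throughout the strip.

Consider the rightmost portion of $A$ of measure one. By (\ref{cover}), some
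unit interval contains a part of it of measure at least $c/M$. Let $x_+$ be a
point of this part, and define $x_-\le x_+$ in the same way from the leftmost
portion. Then $|A\cap[x_-,x_+]|\ge|A|-2$. Since $\log\coth u\ge2e^{-2u}$ for
$u>0$, we have
\[
U(x_\pm\pm s)\ge cM^{-1}e^{-\pi s/2\eta},\qquad s\ge0 .
\]
By (\ref{twoconst}), $|E(x_\pm\pm s)|\le1/M$ for $0\le s\le s_0$, where
\[
s_0=\frac{2\eta}\pi\log\log N-C\log M ,
\]
which is positive for large $N$. Therefore
\begin{equation}
\pi M=\int h\ge(1-2\delta)(|A|-2)+2(1-1/M)s_0 .
\end{equation}
If $\eta\gamma>1$ this is impossible for large $N$. Otherwise it gives
$|A|\le\pi M(1-\eta\gamma+o(1))$. All the estimates are uniform in $H_0$. We
insert this in (\ref{ZA}) and let $\eta\to1$, which proves the upper bound in
(\ref{goal}).

\medskip
{\it A flat profile.} For the lower bound we first construct a continuous
distribution of levels for which $E$ is extremely small on a long interval.

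\begin{lemma}
For large $R$, and $n=\lceil e^{\pi R/2}\rceil$, there is a positive continuous
function $f$ with $f=1+O(R^{-1/2})$ on $[-R,R]$ and $\int f=2R+O(R^{1/2})$,
such that the measure $\nu=\pi^{-1}f(b)\,db$ satisfies
\begin{equation}\label{flat}
E_\nu(x)=G(x)\tanh^{2n}\frac{\pi x}4,\qquad c/R\le G\le1 .
\end{equation}
\end{lemma}

{\it Proof.} Let $P_y(x)=y/[\pi(x^2+y^2)]$, so that $h_\nu=P_1*f$. With
$I=[-R-\sqrt R,R+\sqrt R]$ we define
\[
f_0=P_1*1_I,\qquad G=1-P_1*f_0=P_2*1_{\R\setminus I},\qquad
D(z)=G(z)\Bigl(1-\tanh^{2n}\frac{\pi z}4\Bigr).
\]
The bounds on $G$ in (\ref{flat}) are clear, and $D$ is analytic for
$|\mathrm{Im}\,z|<2$. Let $z=x+iy$ with $|y|\le1$, and $s=(|x|-R)_+$. We have
$|G(z)|\le C/[1+(\sqrt R-s)_+]$. Also $|\tanh(\pi z/4)|\le1$, so that
\[
\Bigl|1-\tanh^{2n}\frac{\pi z}4\Bigr|
\le\min\Bigl(2,\ n\Bigl|\cosh\frac{\pi z}4\Bigr|^{-2}\Bigr)\le Ce^{-\pi s/2}.
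\]
Since $(1+s)[1+(\sqrt R-s)_+]\ge\sqrt R$ and $f_0(x)\ge c/(1+s^2)$, it follows
that
\begin{equation}\label{Dbound}
|D(x+iy)|\le CR^{-1/2}e^{-s}\le CR^{-1/2}f_0(x).
\end{equation}
We take
\[
f(x)=f_0(x)+D(x+i)+D(x-i)-(P_1*D)(x).
\]
The Fourier transform of $f-f_0$ is
$(e^\xi+e^{-\xi}-e^{-|\xi|})\hat D=e^{|\xi|}\hat D$. Hence $P_1*f=1-G+D$, which
is (\ref{flat}). Since $P_2\le2P_1$ we have $P_1*f_0\le2f_0$, and
(\ref{Dbound}) gives $f=f_0\,(1+O(R^{-1/2}))$ uniformly on $\R$. The remaining
assertions follow from the same properties of $f_0$. $\Box$

\medskip
This lemma also determines the growth of $M_n$. With $R=\frac2\pi\log n$,
Lemmas 2 and 3 give $M_n\le(4/\pi^2+o(1))\log n$. In the other direction,
$|E_n|\le Cn$ in the strip $|\mathrm{Im}\,z|<\eta$, because $M_n\le n$. This
strip is mapped onto the unit disc by $\tanh(\pi z/4\eta)$. Schwarz's lemma and
the inequality $\tanh u\le\exp(-2e^{-2u})$, $u\ge0$, give
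\[
E_n(x)\le Cn\tanh^{2n}\frac{\pi x}{4\eta}\le Cn^{-3}
\qquad\mbox{for }|x|\le\frac{2\eta}\pi\log\frac n{\log n}.
\]
Thus $\pi M_n=\int h_n\ge(4\eta/\pi-o(1))\log n$. Letting $\eta\to1$ we find
$M_n\sim(4/\pi^2)\log n$, that is $\tau_n\sim\pi/\sqrt{\log n}$.

\medskip
{\it The lower bound.} If $\kappa\to0$, (\ref{spect}) gives
$S_N\ge Ne^{-\kappa}\sim\frac M4(1-e^{-2\kappa})$. If $\gamma\ge1$ there is
nothing to prove. We may thus assume that $\kappa$ is bounded below and that
$\gamma<1$. We apply Lemma 3 with $R=\pi M/2-M^{2/3}$, so that $\nu(\R)\le M$,
and we set
\[
R_1=R-\frac2\pi\log\log N\sim\frac{\pi M}2(1-\gamma).
\]
For $|x|\le R_1$ we have $ne^{-\pi|x|/2}\ge\log N$, and (\ref{flat}) gives
$0\le E_\nu\le N^{-4}$.

We now discretize $\nu$. Let $F(b)=\frac\kappa{2\pi}\int_{-\infty}^bf$, and
place a level $b_k$ at each point where $F=k-\frac12$, $k=1,2,\dots$. Since
$F(\infty)\le N$, at most $N$ levels are used. Their counting function is
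$F+\Delta$, where $\Delta=\lfloor F+\frac12\rfloor-F$. Let $\tilde h$ and
$\tilde\varphi$ be the functions in (\ref{osc}) for this list, and put
$\omega=2\pi P_1*\Delta$. Then $|\omega'|\le\pi$, and
\begin{equation}\label{tilde}
\tilde h=h_\nu+\omega'/\kappa,\qquad
\tilde\varphi(x)=\kappa\int_0^xE_\nu-\omega(x)+\mathrm{const}.
\end{equation}

Put $r=e^{-\kappa}$ and $\theta(x)=2\pi F(x)-\pi$. The function $\Delta$ is the
sawtooth $\sum_{k\ge1}\sin(k\theta)/(\pi k)$. We claim that, uniformly for
$|x|\le R_1$,
\begin{equation}\label{omega}
\omega(x)=2\sum_{k\ge1}\frac{r^k}k\sin k\theta(x)+o(1).
\end{equation}
Up to an error $O(1/L)$, the convolution defining $\omega(x)$ may be restricted
to $[x-L,x+L]$. For fixed $L$ we have $f=1+o(1)$ on this interval, since
$R-R_1\to\infty$. If $\kappa$ has a finite limit, then
$\theta(x+s)=\theta(x)+\kappa s+o(1)$ for $|s|\le L$. The sawtooth may then be
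replaced, with an error $o(1)$ in $L^1$, by the exactly periodic one, whose
convolution with $2\pi P_1$ is the series in (\ref{omega}). If
$\kappa\to\infty$, the integral of $\Delta$ over any subinterval is
\[
\int\Delta f\,db+o(1)=\frac{2\pi}\kappa\int\Delta\,dF+o(1)=o(1),
\]
because the sawtooth has mean zero. An integration by parts against $P_1$ gives
$\omega=o(1)$, and the series tends to zero as well. This proves (\ref{omega}).

Summing the series, we obtain
\[
e^{-i\omega}=\frac{1-re^{i\theta}}{1-re^{-i\theta}}+o(1).
\]
This fraction has modulus one, and its mean over a period of $\theta$ is
$1-r^2$. Moreover $d\theta=\kappa f\,dx$. In an integral of
$\tilde he^{i\tilde\varphi}$ over an interval, $\tilde h$ may be replaced by
one with an error at most $2/\kappa$, since
$\kappa(1-\tilde h)=\tilde\varphi'$. Finally the first term of $\tilde\varphi$
in (\ref{tilde}) is $O(N^{-3})$ on $[-R_1,R_1]$. Therefore
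\begin{equation}\label{inside}
\Bigl|\int_{-R_1}^{R_1}\tilde h\,e^{i\tilde\varphi}dx\Bigr|
=2R_1(1-e^{-2\kappa})+o(M).
\end{equation}

It remains to check that the region $|x|>R_1$ contributes $o(M)$. If
$\gamma=0$, its contribution is at most
\[
\pi M-\int_{-R_1}^{R_1}\tilde h=\pi M-2R_1+O(1)=o(M).
\]
If $\gamma>0$, the intervals $R_1\le|x|\le R_1+2$ contribute $O(1)$. For
$|x|\ge R_1+2$ and large $N$,
\[
\tanh^{2n}\frac{\pi x}4\ge\exp\bigl(-5ne^{-\pi|x|/2}\bigr)\ge N^{-1/4},
\]
because $5e^{-\pi}<1/4$. By (\ref{flat}) and (\ref{tilde}) it follows that
$1-\tilde h\ge N^{-1/3}$ there. An integration by parts, with
$|\tilde h'|\le\tilde h$, bounds the contribution of these two half lines by
$CMN^{2/3}/\kappa=o(1)$.

Equations (\ref{osc}), (\ref{inside}) and (\ref{spect}) now give
\[
S_N\ge\frac{R_1}{2\pi}(1-e^{-2\kappa})-o(M)
=\frac M4(1-e^{-2\kappa})\,[1-\gamma-o(1)] .
\]
This is the lower bound in (\ref{goal}), and it completes the proof of
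Theorem 2.

\section{Conclusion}

With the contour integral of \cite{BH1} placed on the real axis, the
unperturbed spectrum enters only through a positive measure whose mass is
$4N^2/t^2$. The search for the strongest revival becomes the problem of making
the Poisson integral of this measure as flat as its mass permits. At short
times the answer is a slightly deformed picket fence, which loses its
efficiency at $t\sim\pi N/\sqrt{\log\log N}$. At times $\tau N$ with
$\tau\le2$, the optimal order is reached by a few highly degenerate levels at
the rescaled Bethe roots of a Heisenberg chain, the remaining levels being sent
far away.

We have determined the order of $S_N$ in b) and c), but not the constant
factors. The proofs rest on the formula (\ref{Z}), and so they apply only to a
potential from the Gaussian unitary ensemble. We do not know the answer for a
real symmetric potential, nor the sharp answer when the norm of $H_0$ is
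prescribed.

\end{document}
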